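# Asymptotic Normality in Total Variation of the Root Empirical Density for Reversible Finite Chains and Reversible Jump Diffusions on an Interval

Claude

*Autonomous unpublished manuscript*

ABSTRACT

For a stationary reversible Markov chain on a finite set, in continuous time, we show that the centred square root of the occupation density at time $t$ is within total variation distance $C\Lambda/t$ of an explicit Gaussian field. Here $C$ is an absolute constant and $\Lambda$ is the mean length of a random spanning tree in the commute time metric. The bound extends to reversible processes on compact spaces with continuous commute times and finite $\Lambda$. These include reversible jump diffusions on a compact interval with a nondegenerate diffusion part and uniformly square integrable jumps. For such processes we deduce the asymptotic normality of kernel estimators for density derivatives, and we determine exactly when jumps can be detected from the empirical measure. For jumps of stable type with index $\alpha$, consistent detection is possible if and only if $\alpha\ge 3/2$.

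2020 Mathematics Subject Classification: 60J55, 60F05, 62G20, 62M02.

Keywords and Phrases: Local time, total variation, reversible Markov processes, spanning trees, jump diffusions, kernel estimators.

## 1 Introduction

We study the long-run behaviour of the occupation measure of a stationary Markov process $X$ with invariant law $\mu$. For finite chains, and for many processes on the line, this measure has a density $L_t$ with respect to $\mu$, so that

$$\int_0^t g(X_s)\,ds=\int g(x)L_t(x)\,\mu(dx) \tag{1.1}$$

for bounded measurable $g$. If $\mu$ has a Lebesgue density $f$, the kernel estimators

$$\hat f^{(m)}_{t,h}(x)=\frac1{h^{m+1}t}\int_0^tK^{(m)}\Big(\frac{x-X_s}{h}\Big)\,ds \tag{1.2}$$

of its derivatives are functionals of $L_t$. So is the drift estimator of Banon (1978), and so is every other function of the empirical measure.

For ergodic diffusions, $\sqrt t(L_t/t-1)$ is asymptotically normal under integrability conditions, both pointwise and uniformly on compact sets (see Kutoyants (1998) and Van der Vaart and Van Zanten (2005)). Weak convergence controls only continuous functionals, and derivatives are not among them. Van Zanten (2000) used a separate martingale argument to show that for $m\ge1$ the estimator (1.2) is asymptotically normal with rate $(th^{2m-1})^{1/2}$. For diffusions with jumps, the case $m=0$ was treated by Dexheimer, Strauch and Trottner (2020) and by Amorino and Nualart (2022). Our goal is a single Gaussian approximation that is valid for all measurable functionals at once, that is, an approximation in total variation.

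The usual normalization does not admit one. For a diffusion, the quadratic variation of $\sqrt t(L_t/t-1)$ in the space variable is random (Bouleau and Yor (1981)), whereas that of its Gaussian limit is deterministic. We work instead with

$$\xi_t=\sqrt{L_t}-\int\sqrt{L_t}\,d\mu .$$

Nothing is lost by this, since

$$\sqrt{L_t}=\xi_t+\Big(t-\int\xi_t^2\,d\mu\Big)^{1/2}. \tag{1.3}$$

For the reversible processes on compact spaces described in section 2, we prove that

$$d_{TV}\Big(\xi_t,\;G-\frac{\rho}{4\sqrt t}\Big)\le C\,\frac{\Lambda}{t}. \tag{1.4}$$

Here $G$ is a Gaussian free field, $\rho$ is an explicit function, $C$ is an absolute constant and $\Lambda$ is the mean length of a random spanning tree, measured in commute times. The number of states enters only through $\Lambda$, which remains finite for one-dimensional jump diffusions.

Several earlier results point in this direction. For diffusions stopped at an inverse local time, the Ray–Knight theorem identifies $\sqrt{L}$ with a Bessel process in the natural scale, and Girsanov's theorem compares this with Brownian motion. Dalalyan and Reiß (2006) gave a Gaussian approximation in Le Cam's sense for the problem of estimating the drift. Jumps destroy the Markov property in the space variable on which the Ray–Knight argument rests (Eisenbaum and Kaspi (1993)). For general reversible processes, the isomorphism theorem of Eisenbaum, Kaspi, Marcus, Rosen and Shi (2000) couples $\sqrt L$ with a Gaussian field up to a uniformly small error (see also Zhai (2018)), but this gives no bound in total variation. Local limit theorems for a fixed finite chain are due to Hervé and Ledoux (2013) and Merkl, Rolles and Tarrès (2019). For independent observations, Carter (2002) obtained a bound that grows with the number of cells.

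A heuristic reason for (1.4) comes from large deviations. According to Donsker and Varadhan (1975), the probability that $\sqrt{L_t}$ is near a function $r$ is roughly $e^{-\mathcal E(r)}$, where $\mathcal E$ is the Dirichlet form. This is a Gaussian density in $r$, but only up to a prefactor, which involves every state. We start from the exact density of Brydges, Van der Hofstad and König (2007) and express the prefactor through the degrees of a random spanning tree. The key point is an identity for the variance of these degrees (lemma 4.2), in which the terms that grow with the number of states cancel down to $\Lambda$.

The bound has two consequences for reversible jump diffusions on an interval. First, the limit theorem of Van Zanten (2000) persists, with the same variance. Second, we can decide what the empirical measure reveals about the jumps. The *law* of the occupation measure can identify a generator (see Pemmasani (2026) for finite chains), but a statistician sees one realization. We show that jumps can be consistently detected from it precisely when the rate of jumps across $[u,v]$ fails to be square integrable in $(u,v)$. For jumps of stable type, the critical index is $3/2$. On the Gaussian side this corresponds to the critical Hurst index $3/4$ found by Cheridito (2001) for mixed fractional Brownian motion.

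Section 2 describes the processes and defines $\Lambda$, $G$ and $\rho$. Section 3 states the bound as theorem 3.1 and derives the two corollaries. The theorem is proved in section 4.

## 2 Model assumptions

Let $E$ be a compact metric space with at least two points and let $\mu$ be a probability measure on $E$ with full support. Let $\mathcal E$ be a symmetric Dirichlet form on $L^2(\mu)$ whose domain $\mathcal F$ is a dense subspace of $C(E)$. We write $\mathcal E(g)=\mathcal E(g,g)$. We assume that $1\in\mathcal F$, that $\mathcal E(1)=0$, and that

$$R(x,y)=\sup\{(g(x)-g(y))^2: g\in\mathcal F,\ \mathcal E(g)\le1\}$$

is finite and continuous. By $X$ we denote the associated reversible process, started from $\mu$. It has local times $L_t(x)$, which we normalize by (1.1).

We need some standard facts (see Kigami (2012), and Fukushima, Oshima and Takeda (2011), in particular theorem 6.2.1). The function $R$ is a metric, and $R(x,y)$ is the mean time needed to travel from $x$ to $y$ and back. For a finite set $V\subset E$ and $g:V\to\mathbb R$,

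$$\min\{\mathcal E(h):h|_V=g\}=\sum_{\{x,y\}\subset V}c_{xy}(g(x)-g(y))^2. \tag{2.1}$$

The conductances $c_{xy}\ge0$ define a connected network on $V$ whose effective resistances are given by $R$. The value of the minimizer at $x$ is the mean of $g$ at the point where the process started from $x$ first hits $V$. Finally, let $\mu'$ be a probability measure on $V$ with positive weights. The time change of $X$ by the inverse of $s\mapsto\int L_s\,d\mu'$ is then the chain on $V$ with jump rates $c_{xy}/\mu'_x$, started where $X$ first hits $V$.

For such a set $V$ put

$$\Lambda(V)=\sum_{\{x,y\}\subset V}c_{xy}R(x,y)^2 .$$

Draw a spanning tree $\tau$ of $V$ with probability proportional to the product $c(\tau)$ of its conductances. By Kirchhoff's formula it contains $\{x,y\}$ with probability $c_{xy}R(x,y)$ (see Lyons and Peres (2016)). So $\Lambda(V)$ is the mean $R$-length of $\tau$. In particular, some spanning tree has length at most $\Lambda(V)$. Walking around this tree and using the triangle inequality, we find numbers $\lambda_x\in[0,2\Lambda(V)]$ such that

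$$R(x,y)\le\min\{\Lambda(V),\,|\lambda_x-\lambda_y|\},\qquad x,y\in V. \tag{2.2}$$

We define

$$\Lambda=\inf\ \liminf_{k\to\infty}\Lambda(V_k),$$

where the infimum is over increasing sequences of finite sets with dense union. If $E$ is finite, then $X$ is an arbitrary irreducible reversible chain, with rates $c_{xy}/\mu_x$, and $\Lambda=\Lambda(E)$.

Suppose that $\Lambda<\infty$. By (2.2), $O(1/\delta)$ balls of $R$-radius $\delta$ cover $E$. Dudley's theorem then shows that every centred Gaussian process with increment variances at most $R$ has a continuous version. This applies to the process whose covariance is the 1-potential density of $X$, so $L_t(x)$ can be taken jointly continuous (Marcus and Rosen (1992)). Since $R$ is a squared Hilbert space distance, there is also a continuous centred Gaussian process $G$ with

$$\mathbb E(G(x)-G(y))^2=\tfrac12R(x,y),\qquad\int G\,d\mu=0 .$$

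We put

$$\rho(x)=\int R(x,y)\,\mu(dy)-\iint R\,d\mu\,d\mu .$$

Our main example lives on $E=[0,1]$. Let $\mu$ have a positive Lipschitz density $f$, let $\sigma$ be positive and continuous, and put $a=\sigma^2f/2$. Let $\nu(x,dy)$ be a jump kernel such that $J(dx,dy)=\mu(dx)\nu(x,dy)$ is symmetric. We require that

$$\eta(\delta)=\sup_x\int_{|y-x|\le\delta}(y-x)^2\,\nu(x,dy)$$

is finite for $\delta=1$ and tends to $0$ with $\delta$. By a *reversible jump diffusion* we mean the process associated with

$$\mathcal E(g)=\int_0^1a\,(g')^2\,dx+\frac12\iint(g(y)-g(x))^2\,J(dx,dy),\qquad g\in H^1[0,1]. \tag{2.3}$$

For $\nu=0$ and smooth coefficients, this is the reflected diffusion with diffusion coefficient $\sigma$ and drift $(\sigma^2f)'/(2f)$.

The stationary rate of upward jumps across the whole interval between $u$ and $v$ is

$$k(u,v)=J\{(x,y):x<u\wedge v,\ y>u\vee v\}. \tag{2.4}$$

This function is integrable on $[0,1]^2$. Let $A$ be the operator on $L^2[0,1]$ with kernel $k(u,v)/\sqrt{a(u)a(v)}$. By Fubini's theorem,

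$$\mathcal E(g)=\langle\sqrt a\,g',(I+A)\sqrt a\,g'\rangle .$$

The operator $A$ is nonnegative and compact. Indeed, $|g(y)-g(x)|/|y-x|$ is at most the Hardy–Littlewood maximal function of $g'$ at $x$. So the jumps of size at most $\delta$ contribute an operator of norm $O(\eta(\delta))$, while the other jumps contribute a bounded kernel. It follows that (2.3) is closed and that for $x<y$

$$R(x,y)=\langle\chi_{xy},(I+A)^{-1}\chi_{xy}\rangle,\qquad\chi_{xy}=1_{[x,y]}/\sqrt a . \tag{2.5}$$

Hence $R(x,y)\le|s(x)-s(y)|$, where $s(x)=\int_0^xdu/a(u)$, and our general assumptions hold. Applying (2.1) to $s$ gives $\Lambda(V)\le\mathcal E(s)$ for every $V$, so that

$$\Lambda\le\mathcal E(s)<\infty . \tag{2.6}$$

## 3 Main results

For two random elements of $C(E)$, we denote by $d_{TV}$ the largest difference between the probabilities that they assign to a Borel set.

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $X$ be a stationary reversible process as in section 2, with $\Lambda<\infty$. Then for every $t>0$*

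$$d_{TV}\Big(\xi_t,\;G-\frac\rho{4\sqrt t}\Big)\le C\,\frac\Lambda t\qquad\text{and}\qquad d_{TV}(\xi_t,G)\le C\sqrt{\frac\Lambda t}.$$

*In particular, this holds for every finite irreducible reversible chain and for every reversible jump diffusion (2.3).*

The order $1/t$ is attained already for two states, as we show at the end of section 4.3. We do not claim that $\Lambda$ is the best possible factor for every process, or that $\Lambda<\infty$ is necessary for convergence.

As an illustration, take the rate one random walk on a connected graph with $N$ vertices and $M$ edges. Each edge has $c_{xy}=1/(2M)$ and $R(x,y)\le2M$, so $\Lambda\le2M(N-1)$. On graphs of bounded degree, the whole vector $\xi_t$ is therefore nearly Gaussian once $t\gg N^2$. On the cycle this threshold is sharp. For $t\ll N^2$, two vertices are unvisited with probability tending to one, and then $\xi_t$ has two equal coordinates.

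The first corollary extends the main theorem of Van Zanten (2000) to our jump diffusions. The bandwidth may tend to zero at any speed.

**Corollary 3.2.** *Let $X$ be a reversible jump diffusion (2.3) and let $m\ge1$. Suppose that $K$ has compact support and $m$ continuous derivatives, and that $h_t\to0$. Then for distinct $x_1,\dots,x_d\in(0,1)$ the variables*

$$\sqrt{th_t^{2m-1}}\,\Big(\hat f^{(m)}_{t,h_t}(x_i)-\mathbb E\hat f^{(m)}_{t,h_t}(x_i)\Big) \tag{3.1}$$

*converge jointly in law, as $t\to\infty$, to independent centred normal variables with variances*

$$4\,\frac{f(x_i)}{\sigma^2(x_i)}\int K^{(m-1)}(w)^2\,dw .$$

*Proof.* Write $h=h_t$. Since $\int K^{(m)}=0$, for small $h$ the variable (3.1) equals

$$h^{-1/2}\int K^{(m)}(w)\big(S_t(x_i-hw)-S_t(x_i)\big)\,dw,\qquad S_t=f\,\frac{L_t-t}{\sqrt t}.$$

By theorem 3.1 we can couple $\xi_t$ and $G$ so that they are equal with probability tending to one. By (1.3) and the Lipschitz property of $f$ we then have, uniformly in $x$ and $y$,

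$$S_t(y)-S_t(x)=(2f(x)+o_P(1))(G(y)-G(x))+|y-x|\,O_P(1).$$

Moreover, $\mathbb E|G(y)-G(x)|=O(|y-x|^{1/2})$. So up to $o_P(1)$, the variable (3.1) is the centred Gaussian variable

$$-2f(x_i)\int_0^1\psi_i'(y)G(y)\,dy,\qquad\psi_i(y)=h^{-1/2}K^{(m-1)}\Big(\frac{x_i-y}h\Big).$$

By (2.5) and polarization, the covariances of these variables are

$$2f(x_i)f(x_j)\,\big\langle\psi_i/\sqrt a,\,(I+A)^{-1}(\psi_j/\sqrt a)\big\rangle .$$

The functions $\psi_j/\sqrt a$ tend weakly to $0$ in $L^2[0,1]$, and $(I+A)^{-1}-I$ is compact. In the limit we may thus replace $(I+A)^{-1}$ by $I$. The $\psi_i$ eventually have disjoint supports, and $2f^2/a=4f/\sigma^2$. This gives the result. □

If $K$ is a symmetric probability density and $f\in C^{m+2}$, the bias is $O(h_t^2)$ by Taylor's formula. The expectation in (3.1) can then be replaced by $f^{(m)}(x_i)$ when $th_t^{2m+3}\to0$.

The jumps do not appear in this limit. The next corollary decides whether any other function of the empirical measure can see them. Its negative half does not follow from weak convergence.

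**Corollary 3.3.** *Consider two reversible jump diffusions (2.3) with the same $f$ and $\sigma$. Let $k_0,k_1$ be their crossing rates (2.4) and $G_0,G_1$ their Gaussian fields. Let $e_t$ be the least sum of error probabilities of a test between them that is based on the empirical measure at time $t$. Then*

$$e_t=1-d_{TV}(G_0,G_1)+O(t^{-1/2}).$$

*(i) If $k_1-k_0\in L^2([0,1]^2)$, the limit of $e_t$ is positive and the two laws of the empirical measure are mutually contiguous as $t\to\infty$.*

*(ii) Otherwise $e_t\to0$.*

*In particular, let $J_0=0$ and $J_1(dx,dy)=j(x,y)|x-y|^{-1-\alpha}dx\,dy$, with $0<\alpha<2$ and $j$ symmetric and bounded away from $0$ and $\infty$. Then a consistent test exists if and only if $\alpha\ge3/2$.*

*Proof.* The two models have the same $\mu$. By (1.3), $\xi_t$ is therefore the same one-to-one function of the empirical measure in both. The expansion of $e_t$ follows from theorem 3.1 and the triangle inequality.

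Each $G_i$ is determined by its increments. Their covariances are given through (2.5) by the bounded, boundedly invertible operator $\frac12(I+A_i)^{-1}$, and the functions $\chi_{xy}$ span a dense subspace of $L^2[0,1]$. By the Feldman–Hájek theorem (see Bogachev (1998)), the laws of $G_0$ and $G_1$ are equivalent if

$$(I+A_0)^{-1}-(I+A_1)^{-1}=(I+A_0)^{-1}(A_1-A_0)(I+A_1)^{-1}$$

is a Hilbert–Schmidt operator, and singular if it is not. The first case occurs exactly when $k_1-k_0\in L^2$. In that case $d_{TV}(G_0,G_1)<1$, and for Borel sets $B_t$ we have $\mathbb P(G_0\in B_t)\to0$ if and only if $\mathbb P(G_1\in B_t)\to0$. Theorem 3.1 transfers this property to $\xi_t$, which proves (i). In the singular case $d_{TV}(G_0,G_1)=1$, which proves (ii).

In the example, $k_1(u,v)$ is at most a constant times $\int_{|u-v|}^1z^{-\alpha}dz$. This is square integrable if $\alpha<3/2$. For $1/3\le u<v\le2/3$, counting only the jumps from $(2u-v,u)$ to $(v,2v-u)$ shows that $k_1(u,v)$ is at least a positive constant times $(v-u)^{1-\alpha}$. This is not square integrable if $\alpha\ge3/2$. □

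Jumps of finite activity have bounded $k$. So they cannot be consistently detected from the empirical measure, although the path contains a number of them that grows linearly in $t$.

## 4 Proof of the main theorem

The proof has four steps. In section 4.1 we write down the density of $\xi_t$ for a finite chain. In section 4.2 we estimate the spanning tree averages that occur in it. Section 4.3 completes the finite case, and section 4.4 passes to general state spaces.

In the first three steps the state space is a finite set $V$ with $n+1$ points. The letter $C$ denotes absolute constants, and $\varepsilon=\Lambda/t$. We write $\mu(g)=\sum_x\mu_xg_x$ and $\|g\|=\max_x|g_x|$. Each pair with $c_{xy}>0$ is an edge, which we orient arbitrarily. For $e=(x,y)$ let $\nabla_eg=g_y-g_x$ and $R_e=R(x,y)$. We put $\mathcal E(g)=\sum_ec_e|\nabla_eg|^2$, also for complex $g$.

Let $Z=\sum_\tau c(\tau)$. The symbols $\mathbf E$ and $\mathbf{Var}$ refer to the random spanning tree, while $\mathbb E$ refers to $G$. Put

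$$d_x=\deg_\tau(x)-2,\qquad T_v(g)=2g_v+\sum_xd_xg_x .$$

Since $\sum_xd_x=-2$, the variable $T_v(g)$ depends only on the increments of $g$.

Fix a state $o$. We give $H=\{\xi\in\mathbb R^V:\mu(\xi)=0\}$ the Lebesgue measure in the coordinates $\xi_x-\xi_o$, $x\ne o$. By the matrix-tree theorem, $G$ has the density

$$\varphi(\xi)=Z^{1/2}\pi^{-n/2}e^{-\mathcal E(\xi)}$$

on $H$. By (2.2) and the Sudakov–Fernique comparison with Brownian motion, $\mathbb E\max_xG_x\le\sqrt\Lambda$. Since also $R\le\Lambda$, Borell's inequality (see Adler and Taylor (2007)) gives

$$\mathbb E\|G\|^2\le\mathbb E\max_{x,y}(G_x-G_y)^2\le C\Lambda . \tag{4.1}$$

The triangle inequality gives

$$|\nabla_eg|\le R_e\quad\text{and}\quad\mathcal E(g)\le\Lambda\qquad\text{for }g=R(v,\cdot)\text{ and for }g=\rho. \tag{4.2}$$

### 4.1 Step one

For $\xi\in H$ with $\mu(\xi^2)<t$ put

$$\bar r=(t-\mu(\xi^2))^{1/2},\qquad r=\bar r+\xi .$$

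Let $H_t$ be the set of such $\xi$ for which all $r_x$ are positive. By (1.3), $\xi_t\in H_t$ exactly when $L_t>0$ everywhere, and then $r=\sqrt{L_t}$.

For $\xi\in H_t$ we use a second network, with conductances $c_{xy}r_xr_y$. Its objects carry a superscript $r$. Thus $\mathbf E^r$ is obtained from $\mathbf E$ by weighting $\tau$ proportionally to $\prod_xr_x^{d_x}$. For $\theta\in\mathbb R^V$ with $\theta_o=0$ define

$$W(\xi)=\mathbf E\prod_x(r_x/\bar r)^{d_x},\qquad\qquad q(\xi,\theta)=\frac{Z\prod_xr_x}{\pi^n\,\bar r}\,e^{-\mathcal E(re^{i\theta})},$$

$$\kappa(\xi,\theta)=\sum_{v,w}\frac{\mu_vr_v}{\bar r}\,\frac{\mu_wr_w}{\bar r}\;\mathbf E^r\cos\frac{T_v(\theta)+T_w(\theta)}2,\qquad\gamma^r(\theta)=(Z^r)^{1/2}\pi^{-n/2}e^{-\mathcal E^r(\theta)} .$$

The weights $\mu_vr_v/\bar r$ sum to one, so $|\kappa|\le1$. Let $\Theta$ be the set of $\theta\in[-\pi,\pi]^V$ with $\theta_o=0$.

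Part (i) of the next lemma is a form of the formula of Brydges, Van der Hofstad and König (2007). We derive it by counting last exit trees, as in Keane and Rolles (2000) and Huang, Kious, Sidoravicius and Tarrès (2018).

**Lemma 4.1.** *(i) On $H_t$, the law of $\xi_t$ has the density*

$$p(\xi)=W(\xi)\int_\Theta\kappa(\xi,\theta)\,q(\xi,\theta)\,d\theta .$$

*(ii) We have $\int_{H_t}\int_\Theta q\,d\theta\,d\xi\le1$.*

*(iii) We have $q(\xi,\theta)\ge W(\xi)^{-1/2}\varphi(\xi)\gamma^r(\theta)$.*

*Proof.* Let $\ell_x=\mu_xr_x^2$ be the time spent at $x$. We take densities on the simplex $\{\sum_x\ell_x=t\}$ with respect to Lebesgue measure in $n$ of the coordinates. Start the chain at $v$, and fix a sequence of states that ends at $w$ and visits each $x$ a number $m_x\ge1$ of times. Integrating out the holding times, we see that this sequence contributes to the density of $\ell$ the product of its jump rates, multiplied by

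$$\exp\Big(-\sum_{x,y}c_{xy}r_x^2\Big)\prod_x\frac{\ell_x^{m_x-1}}{(m_x-1)!}.$$

Encode the sequence by listing, for each $x$, the successive targets of the jumps from $x$. By the BEST theorem (Van Aardenne-Ehrenfest and De Bruijn (1951)), a family of lists arises in this way if and only if two conditions hold. At each $x$, departures minus arrivals must equal $1_{x=v}-1_{x=w}$. In addition, the last entries of the lists at the states $x\ne w$ must form a spanning tree $\tau$ directed towards $w$.

Remove these last entries, and let $N_{xy}$ count the remaining jumps from $x$ to $y$. Then $\sum_yN_{xy}=m_x-1$, and the remaining list at $x$ can be ordered in $(m_x-1)!/\prod_yN_{xy}!$ ways. The balance condition becomes

$$\sum_y(N_{xy}-N_{yx})=\beta_x,\qquad\beta_x=d_x+1_{x=v}+1_{x=w}. \tag{4.3}$$

So the density of $\ell$ on the event $\{X_t=w\}$ is

$$\frac{\mu_w}{\prod_x\mu_x}\sum_\tau c(\tau)\,\exp\Big(-\sum_{x,y}c_{xy}r_x^2\Big)\sum_N\prod_{x,y}\frac{(c_{xy}r_x^2)^{N_{xy}}}{N_{xy}!},$$

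where $N$ runs over the nonnegative integer arrays satisfying (4.3). For these arrays,

$$\prod_{x,y}r_x^{2N_{xy}}=\prod_xr_x^{\beta_x}\prod_{x,y}(r_xr_y)^{N_{xy}}.$$

Write the indicator of (4.3) as a Fourier integral and sum the exponential series. The density becomes

$$\frac{\mu_wZ}{\prod_x\mu_x}\;\mathbf E\int_{[-\pi,\pi]^V}\prod_x(r_xe^{i\theta_x})^{\beta_x}\,e^{-\mathcal E(re^{i\theta})}\,\frac{d\theta}{(2\pi)^{n+1}} .$$

Since $\sum_x\beta_x=0$, we may fix $\theta_o=0$ and drop one factor $2\pi$. The imaginary part vanishes by the symmetry $\theta\mapsto-\theta$.

Now multiply by $\mu_v$ and sum over $v$ and $w$. The map $r\mapsto(\bar r,\xi)$ has Jacobian one, and $t=\bar r^2+\mu(\xi^2)$. Hence

$$\prod_xd\ell_x=\frac{\prod_x2\mu_xr_x}{2\bar r}\,dt\,d\xi .$$

This change of variables gives (i).

Denote the integral in (ii) by $M(t)$. In the variables $\ell$ it is the integral of a fixed continuous function over the simplex, so $M$ is continuous. With $z=re^{i\theta}$ we get

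$$\int_0^tM(s)\,ds=\frac Z{\pi^{n+1}}\int_{\mathbb C^V}1\{\mu(|z|^2)\le t\}\,e^{-\mathcal E(z)}\,dz=\mathbb E\big(t-\mu(G^2)-\mu(\tilde G^2)\big)^+ ,$$

where $\tilde G$ is an independent copy of $G$. For the last equality, integrate first over $\mu(z)$, which ranges over a disc. The right hand side is 1-Lipschitz in $t$, so $M\le1$.

For (iii), use

$$|r_xe^{i\theta_x}-r_ye^{i\theta_y}|^2\le(r_x-r_y)^2+r_xr_y(\theta_x-\theta_y)^2$$

to get $\mathcal E(re^{i\theta})\le\mathcal E(\xi)+\mathcal E^r(\theta)$. It remains to observe that $Z^r=ZW\prod_xr_x^2/\bar r^2$. □

### 4.2 Step two

We now estimate the tree averages. For $g\in\mathbb R^V$ put

$$Q(g)=\mathbf{Var}\sum_xd_xg_x,\qquad Q'(g)=\sum_ec_eR_e(\nabla_eg)^2 .$$

Clearly $\mathbb EQ'(G)=\Lambda/2$.

**Lemma 4.2.** *For every $v\in V$ and $g\in\mathbb R^V$,*

$$\mathbf E\,T_v(g)=-\mathcal E(R(v,\cdot),g)\qquad\text{and}\qquad\mathbb EQ(G)=\tfrac14\big(\Lambda-\mathcal E(R(v,\cdot))\big).$$

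*Consequently $\mathbb EQ(G)\le\Lambda/4$ and $\mathbb E\,\mathbf E\,T_v(G)^2\le\Lambda/2$.*

*Proof.* Let $\Delta g(x)=\sum_yc_{xy}(g_y-g_x)$. Delete row and column $v$ from $-\Delta$, and let $\Gamma$ be the inverse of the resulting matrix, extended by zeros. Then $\Gamma_{xx}=R(v,x)$ and $R(x,y)=\Gamma_{xx}+\Gamma_{yy}-2\Gamma_{xy}$.

Apply the matrix-tree theorem to the conductances $c_{xy}e^{s(g_x+g_y)}$, and divide row and column $x$ by $e^{sg_x}$ for each $x\ne v$. This gives

$$\mathbf E\,e^{sT_v(g)}=\det\big(I+\Gamma\,\mathrm{diag}(b_s)\big),\qquad b_s(x)=\sum_yc_{xy}\big(e^{s(g_y-g_x)}-1\big).$$

The first derivative of the logarithm at $s=0$ is $\sum_x\Gamma_{xx}\Delta g(x)=-\mathcal E(R(v,\cdot),g)$. The second derivative is

$$Q(g)=\sum_{e=(x,y)}c_e(\Gamma_{xx}+\Gamma_{yy})(\nabla_eg)^2-\sum_{x,y}\Gamma_{xy}^2\,\Delta g(x)\,\Delta g(y).$$

We have $\mathbb E\,\mathcal E(h,G)^2=\mathcal E(h)/2$ for every $h$. In particular, $\Delta G$ has covariance matrix $-\Delta/2$. Therefore

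$$\mathbb EQ(G)=\frac12\sum_{e=(x,y)}c_e\Big[(\Gamma_{xx}+\Gamma_{yy})R_e-\Gamma_{xx}^2-\Gamma_{yy}^2+2\Gamma_{xy}^2\Big].$$

Substituting $2\Gamma_{xy}=\Gamma_{xx}+\Gamma_{yy}-R_e$ turns the bracket into $\frac12\big(R_e^2-(\Gamma_{xx}-\Gamma_{yy})^2\big)$. This proves the second identity. Adding $\mathbb E(\mathbf ET_v(G))^2=\mathcal E(R(v,\cdot))/2$ and using (4.2) gives the last assertion. □

**Lemma 4.3.** *(i) If $\|g\|\le1$, then*

$$0\le\log\mathbf E\exp\Big(\sum_xd_xg_x\Big)-\mathbf E\sum_xd_xg_x\le CQ(g).$$

*(ii) If $F$ is Lipschitz with constant $l$ on an interval containing the values of $g$, then*

$$Q(F\circ g)\le3l^2\big(Q(g)+Q'(g)\big).$$

*Proof.* In the Euclidean space indexed by the edges, let $Y$ be the orthogonal projection onto the subspace of vectors $(\sqrt{c_e}\,\nabla_eh)_e$, $h\in\mathbb R^V$. By the transfer current theorem of Burton and Pemantle (1993), the indicator of $e\in\tau$ has mean $Y_{ee}=c_eR_e$, and the indicators of distinct edges have covariance $-Y_{ee'}^2$.

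For $e=(x,y)$ put $\hat g_e=g_x+g_y$, and regard $\hat g$ also as a diagonal matrix. Since $\sum_xd_xg_x$ and $\sum_{e\in\tau}\hat g_e$ differ by a constant,

$$Q(g)=\frac12\sum_{e,e'}Y_{ee'}^2(\hat g_e-\hat g_{e'})^2=\|(I-Y)\hat gY\|_{HS}^2 . \tag{4.4}$$

For (i), the second derivative of $\log\mathbf E\exp(s\sum_xd_xg_x)$ is the variance (4.4) computed for the conductances $c_e\exp(s\hat g_e)$. The corresponding projection $Y_s$ has the same range as $DY$, where $D=\exp(s\hat g/2)$. Thus $(I-Y_s)DY=0$ and $Y_s=DYD^{-1}Y_s$. As $D$ commutes with $\hat g$, we find

$$(I-Y_s)\hat gY_s=(I-Y_s)D\,\big[(I-Y)\hat gY\big]\,D^{-1}Y_s .$$

For $0\le s\le1$, the norms of $D$ and $D^{-1}$ are at most $\exp(1)$. So the second derivative lies between $0$ and $CQ(g)$, and (i) follows from Taylor's formula.

For (ii), compare $F(g_x)+F(g_y)$ with $2F(\hat g_e/2)$ to see that

$$\big|\widehat{(F\circ g)}_e-\widehat{(F\circ g)}_{e'}\big|\le l\big(|\hat g_e-\hat g_{e'}|+|\nabla_eg|+|\nabla_{e'}g|\big).$$

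Insert this in (4.4) and use $\sum_{e'}Y_{ee'}^2=c_eR_e$. □

Next we linearize $\log W$. Let

$$B_0=\{\xi\in H:\|\xi\|\le\sqrt t/4\},\qquad U(\xi)=-\mathcal E(\rho,\xi)/\sqrt t .$$

On $B_0$, the numbers $\bar r$ and $r_x$ lie in $[\sqrt t/2,2\sqrt t]$, and $\|\xi\|\le\bar r/3$. By (4.2), $U(G)$ is a centred normal variable with variance at most $\varepsilon/2$.

**Lemma 4.4.** *We have $\mathbb E\big[\,|\log W(G)-U(G)|\,;\,G\in B_0\big]\le C\varepsilon$.*

*Proof.* Let $\xi\in B_0$ and $g=\log(1+\xi/\bar r)$. Lemma 4.3, with $l=2/\sqrt t$, gives

$$\Big|\log W(\xi)-\mathbf E\sum_xd_xg_x\Big|\le C\,\frac{Q(\xi)+Q'(\xi)}t .$$

Averaging the first identity of lemma 4.2 over $v$ with weights $\mu_v$, we get

$$\mathbf E\sum_xd_xg_x=-2\mu(g)-\mathcal E(\rho,g).$$

Here $|\mu(g)|\le C\|\xi\|^2/t$, because $\mu(\xi)=0$. For $e=(x,y)$, Taylor's formula gives $|\nabla_eg-\nabla_e\xi/r_x|\le C(\nabla_e\xi)^2/t$. Put $\phi_e(\xi)=1/r_x-1/\sqrt t$. Using (4.2) we obtain

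$$|\log W(\xi)-U(\xi)|\le C\,\frac{Q(\xi)+Q'(\xi)+\|\xi\|^2}t+\Big|\sum_ec_e\,\nabla_e\rho\,\nabla_e\xi\,\phi_e(\xi)\Big| . \tag{4.5}$$

At $\xi=G$ the first term on the right has mean at most $C\varepsilon$, by lemma 4.2 and (4.1).

The second term is treated by Gaussian integration by parts. On $B_0$, each $\phi_e$ is Lipschitz with constant $C/t$ for the norm $\|\cdot\|$, and $\phi_e(0)=0$. Extend it to $H$ with the same Lipschitz constant.

For a vector $\omega$ indexed by the edges, let $P\omega$ be the element of $H$ with $\sqrt{c_e}\,\nabla_eP\omega=(Y\omega)_e$ for all $e$. If $\omega$ is standard normal, we may take $G=P\omega/\sqrt2$. We have

$$\|P\omega\|\le\sqrt\Lambda\,|\omega|\qquad\text{and}\qquad\|P1_e\|\le\sqrt{c_e}\,R_e . \tag{4.6}$$

The first bound follows from $\mathcal E(P\omega)\le|\omega|^2$ and $R\le\Lambda$. For the second, note that $\mathcal E(P1_e,h)=\sqrt{c_e}\,\nabla_eh$ for all $h$. So $P1_e$ is harmonic off the endpoints of $e$. By the maximum principle, its oscillation is $|\nabla_eP1_e|=\sqrt{c_e}\,R_e$.

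Define the vector field $u_e(\omega)=\sqrt{c_e}\,\nabla_e\rho\,\phi_e(P\omega/\sqrt2)$, and let $u'$ be its Jacobian matrix. At $\xi=G$, the sum in (4.5) equals $\langle Yu,\omega\rangle/\sqrt2$. Every Lipschitz vector field $\tilde u$ satisfies

$$\mathbb E\big(\langle\tilde u,\omega\rangle-\operatorname{div}\tilde u\big)^2\le\mathbb E|\tilde u|^2+\mathbb E\|\tilde u'\|_{HS}^2$$

(Nualart (2006), proposition 1.3.1). We apply this to $\tilde u=Yu$. By (4.1), (4.2) and (4.6),

$$\mathbb E|u|^2\le C\,\mathcal E(\rho)\,\frac{\mathbb E\|G\|^2}{t^2}\le C\varepsilon^2,\qquad\|u'\|_{HS}^2\le C\,\mathcal E(\rho)\,\frac\Lambda{t^2}\le C\varepsilon^2 .$$

Since $u$ depends on $\omega$ only through $Y\omega$, we have $u'=u'Y$. Hence $\operatorname{div}(Yu)=\sum_e\partial u_e/\partial\omega_e$. The second bound in (4.6) now gives

$$|\operatorname{div}(Yu)|\le\frac Ct\sum_ec_eR_e^2=C\varepsilon .$$

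So $\mathbb E|\langle Yu,\omega\rangle|\le C\varepsilon$, and the lemma is proved. □

### 4.3 Step three

We can now prove theorem 3.1 for finite chains. Since $d_{TV}\le1$, we may assume that $\varepsilon$ is smaller than a suitable absolute constant. Inside expectations, $U$ and $W$ are evaluated at $G$. Let

$$B=\{\xi\in B_0:|U(\xi)|\le1,\ |\log W(\xi)|\le1\}.$$

By Markov's inequality, (4.1), lemma 4.4 and $\mathbb EU^2\le\varepsilon$, we have $\mathbb P(G\notin B)\le C\varepsilon$. Since $\mathbb E(e^{U/2}-1)^2\le C\varepsilon$, the Cauchy–Schwarz inequality yields

$$\mathbb E\big[\,|U|+e^{U/2}\,;\,G\notin B\big]\le C\varepsilon . \tag{4.7}$$

Combining $\mathbb EU=0$ with (4.7) and lemma 4.4 gives $|\mathbb E[\log W;G\in B]|\le C\varepsilon$. As $W^{-1/2}\ge1-\frac12\log W$, it follows that

$$\mathbb E\big[W^{-1/2};G\in B\big]\ge1-C\varepsilon . \tag{4.8}$$

Fix $\xi\in B$. The conductances of the second network lie between $tc_e/4$ and $4tc_e$. Its resistances are therefore at most $4R/t$, and $\Lambda^r\le64\varepsilon$. Under $\gamma^r$, the vector $\theta$ has the increments of the field $G^r$. So (4.1), applied to this network, shows that $\gamma^r$ gives mass at most $C\varepsilon$ to the complement of $\Theta$. Furthermore,

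$$0\le1-\kappa(\xi,\theta)\le\frac12\sum_v\frac{\mu_vr_v}{\bar r}\,\mathbf E^rT_v(\theta)^2 .$$

By lemma 4.2, again for the second network, the right hand side has $\gamma^r$-mean at most $C\varepsilon$. We conclude that

$$\int_\Theta\gamma^r\,d\theta\ge\int_\Theta\kappa\,\gamma^r\,d\theta\ge1-C\varepsilon . \tag{4.9}$$

Now consider

$$\delta(\xi)=\int_\Theta\big(q-W^{-1/2}\varphi\,\gamma^r\big)\,d\theta .$$

The integrand is nonnegative by lemma 4.1(iii). Lemma 4.1(ii), (4.8) and (4.9) give

$$\int_B\delta\,d\xi\le1-(1-C\varepsilon)^2\le2C\varepsilon . \tag{4.10}$$

On $B$ we have $|\kappa|\le1$ and $W\le3$. So lemma 4.1(i) and (4.9) imply that

$$p\ge(1-C\varepsilon)\,W^{1/2}\varphi-3\delta\qquad\text{on }B. \tag{4.11}$$

The density of $G-\rho/(4\sqrt t)$ is

$$\varphi_t=\varphi\,\exp\Big(\frac U2-\frac{\mathcal E(\rho)}{16t}\Big)\le\varphi\,e^{U/2}.$$

The law of $\xi_t$ dominates the measure with density $p1_B$. The first distance in the theorem is thus at most $\int(\varphi_t-p1_B)^+d\xi$. By (4.11), this is bounded by

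$$\mathbb E\big[e^{U/2};G\notin B\big]+\mathbb E\big[\,|e^{U/2}-W^{1/2}|\,;G\in B\big]+C\varepsilon+3\int_B\delta\,d\xi .$$

On $B$ we have $|e^{U/2}-W^{1/2}|\le|U-\log W|$. So every term is at most $C\varepsilon$, by (4.7), lemma 4.4 and (4.10). This proves the first bound. The second follows from it, because

$$\int(\varphi_t-\varphi)^+d\xi\le\mathbb E|e^{U/2}-1|\le C\sqrt\varepsilon .$$

To see that the order $1/t$ can be attained, take two states with $\mu=(\frac12,\frac12)$ and $c=1$, so that $\rho=0$. For fixed $\xi=(-s,s)$, Laplace's method applied to lemma 4.1(i) gives $t(p/\varphi-1)\to s^2/2-1/16$. Fatou's lemma then shows that $\liminf t\,d_{TV}(\xi_t,G)>0$.

### 4.4 Step four

Let $E$ be general, and let $V_k$ be an increasing sequence of finite sets with dense union. Let $\mu_k$ be the law of the point at which the stationary process $X$ first hits $V_k$. Denote by $\Pi_kg$ the minimizer in (2.1) for $V=V_k$. Then $\int g\,d\mu_k=\int\Pi_kg\,d\mu$.

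For $x\in V_k$, the function $\Pi_k1_{\{x\}}$ is continuous, nonnegative and equal to one at $x$. So $\mu_k$ has positive weights. For $g\in\mathcal F$, the difference $g-\Pi_kg$ vanishes on $V_k$ and has energy at most $\mathcal E(g)$. Hence

$$\sup_E|g-\Pi_kg|^2\le\mathcal E(g)\,\sup_{x\in E}\min_{y\in V_k}R(x,y)\to0 .$$

Since $\mathcal F$ is dense in $C(E)$, it follows that $\mu_k\to\mu$ weakly.

Put $\zeta_k(t)=\inf\{s:\int L_s\,d\mu_k>t\}$. By the facts recalled in section 2, $X\circ\zeta_k$ is a stationary reversible chain on $V_k$ with invariant law $\mu_k$ and resistances $R$. Its occupation density at time $t$ is the restriction of $L_{\zeta_k(t)}$ to $V_k$. For this chain, the three objects in theorem 3.1 are the restrictions to $V_k$ of

$$\xi_t^k=\sqrt{L_{\zeta_k(t)}}-\int\sqrt{L_{\zeta_k(t)}}\,d\mu_k,\qquad G^k=G-\int G\,d\mu_k,$$

and of the function $\rho_k$ obtained from $\rho$ by replacing $\mu$ with $\mu_k$.

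By the continuity of $L$ we have $\int L_s\,d\mu_k\to s$ for every $s$, and therefore $\zeta_k(t)\to t$ almost surely. Consequently $\xi_t^k\to\xi_t$ and $G^k\to G$ pointwise, almost surely, and $\rho_k\to\rho$ pointwise.

Fix $j$. Apply section 4.3 to the chain on $V_k$, for $k\ge j$, and restrict both random vectors to $V_j$. Total variation distance is lower semicontinuous under weak convergence, so

$$d_{TV}\Big(\xi_t\big|_{V_j},\,\Big(G-\frac\rho{4\sqrt t}\Big)\Big|_{V_j}\Big)\le\frac Ct\,\liminf_{k\to\infty}\Lambda(V_k).$$

The events determined by the restriction to some $V_j$ form an algebra that generates the Borel sets of $C(E)$. The same bound therefore holds without the restriction. Taking the infimum over the sequences $(V_k)$ gives the first inequality of theorem 3.1. The second is obtained in the same way. □
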